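\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The algebraic degree of Markov chains with given dependence and marginal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
 A positive Markov kernel of order $d$ on $m$ states is determined by its dependence function and its one-dimensional stationary distribution.
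 For $d=1$, it is obtained by scaling an $m\times m$ matrix.
 For all $m,d\geq 2$ and generic data, it is shown that no finite sequence of such scalings and radicals gives the kernel.
 The generic algebraic degree of the kernel is $\binom{2d}{d}$ for $m=2$.
 For each fixed $m$, it is asymptotic to an explicit constant times $m^{md}d^{-(m-1)/2}$ as $d\to\infty$.
 Even if radicals are free, an algebraic formula for the generic kernel of order $d\geq 2$ has to solve an equation whose degree is at least a fraction of this number, the fraction depending only on $m$.
\end{abstract}

\section{Introduction}

It is convenient to model the marginal distribution of a time series separately from its serial dependence.
Sei \cite{Sei} showed that this is possible for Markov chains of any order $d$ on $m$ states:
a dependence function $H$ and a marginal distribution $r$ determine a unique kernel, called the minimum information Markov kernel.
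Inference for the resulting models is developed in \cite{SukedaSei}.

For $d=1$, the kernel is given by the matrix scaling of \cite{SinkhornKnopp}, whose algebraic nature is well studied.
Square roots suffice for $m=2$; see \cite{Nathanson,RowlandWu} for explicit formulas.
In general the degree is at most $b_m=\binom{2m-2}{m-1}$, a special case of the bound for toric models in \cite{Amendola}.
An explicit equation of this degree was proposed in \cite{RowlandWu}; see also \cite{Colbrook}.
For $d\geq 2$, it is remarked in \cite{Sei} that the correspondence with matrix scaling breaks down, and the kernel is computed by numerical optimization.
This leaves open whether a closed form, or a less direct reduction to matrix scaling, exists.

In this paper, we prove that for generic data and $m,d\geq 2$, the kernel cannot be expressed by radicals and scalings of $m\times m$ matrices.
We also measure how far it is from having such an expression.
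The generic degree $D(m,d)$ of the kernel over the field generated by $e^H$ and $r$ satisfies
\begin{align}
 D(2,d)=\binom{2d}{d},\qquad
 D(m,d)\sim \binom{2m-2}{m-1}\frac{\Gamma(m/2)}{\sqrt{\pi}\,m!}\left(\frac{2}{md}\right)^{(m-1)/2}m^{md}
 \label{eq:asymptotic}
\end{align}
as $d\to\infty$ with $m$ fixed.
Up to a factor depending only on $m$, this degree cannot be lowered by using radicals and a sequence of smaller equations.
To our knowledge, neither the degree nor the Galois group had been studied for $d\geq 2$.

The lower bounds come from chains that nearly decompose into deterministic cycles.
We eliminate all but $m$ states, as in stochastic complementation \cite{Meyer}, and are left with a perturbed matrix balancing problem.
The statement on formulas also uses Esterov's theorem on sparse polynomial systems \cite{Esterov}.

Section~\ref{section:preliminaries} describes the kernel by polynomial equations and states the lemmas that count their solutions.
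The two theorems are proved in Section~\ref{section:main}.
Section~\ref{section:examples} treats small cases, and Section~\ref{section:discussion} lists open questions.
The longer proofs of lemmas are in the Appendix.

\section{Critical point equations for Markov chains} \label{section:preliminaries}

\subsection{The degree of the kernel}

Let $\X=\{1,\ldots,m\}$ with $m\geq 2$, and let $d\geq 1$.
Elements $u=u_1\cdots u_d$ of $\X^d$ are called words.
Let $\E$ be the set of edges $x\omega\to\omega y$, where $x,y\in\X$ and $\omega\in\X^{d-1}$.
The graph $(\X^d,\E)$, known as the de Bruijn graph, is strongly connected.

Theorem~2 of \cite{Sei} and its proof give the following.
For any $H:\X^{d+1}\to\mathbb{R}$ and any positive probability vector $r$, there is a unique Markov kernel of the form
\[
 w(v_d|u)=\exp\bigl(H(u,v_d)+\kappa(v)-\kappa(u)-\delta(v_d)\bigr),\quad (u,v)\in\E,
\]
whose one-dimensional stationary distribution is $r$.

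Put $A_{uv}=e^{H(u,v_d)}$ on $\E$ and $A_{uv}=0$ elsewhere. We call $(A,r)$ the \emph{data} and write $K=\QQ(A,r)$.
Complex data with $\sum_k r_k=1$ are also allowed.
The data are \emph{generic} if $A_e$ $(e\in\E)$ and $r_1,\ldots,r_{m-1}$ are algebraically independent over $\QQ$.
Almost all positive data are generic.
For $z$ in the torus $T=(\CC^*)^m$, define
\[
 M(z)_{uv}=A_{uv}z_{v_d},\qquad F(z)=\det(I-M(z)),\qquad
 \nabla=\left(z_1\frac{\partial}{\partial z_1},\ldots,z_m\frac{\partial}{\partial z_m}\right).
\]

\begin{definition}[critical point]
 A point $z\in T$ is \emph{critical} for $(A,r)$ if $F(z)=0$ and $\nabla F(z)$ is a nonzero multiple of $r$.
\end{definition}

Equations of this kind are standard in multivariate coefficient asymptotics \cite{PemantleWilson}.

\begin{lemma} \label{lemma:critical}
 (i) For positive data, $z^*=e^{-\delta}$ is critical and $K(w)=K(z^*)$.

 (ii) For generic data, the critical points are algebraic over $K$ and form one conjugacy class.
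 Their number $D(m,d)$ and the Galois group $\mathfrak{G}(m,d)$ of the field they generate over $K$ do not depend on the data.
 At each of them, the adjugate $\adj(I-M(z))$ has no zero entry.
\end{lemma}

\begin{proof}
 (i) With $\gamma=e^\kappa$, we have $w(v_d|u)=M(z^*)_{uv}\gamma_v/\gamma_u$.
 Hence $1$ is a simple eigenvalue of $M(z^*)$, and $\adj(I-M(z^*))=c\gamma\beta$, where $c\neq 0$ and the left eigenvector $\beta$ is such that $\beta_u\gamma_u$ is the stationary probability of $u$.
 Jacobi's formula gives $(\nabla F)_k=-c\sum_{v:v_d=k}\beta_v\gamma_v=-cr_k$.
 The ratios $\gamma_v/\gamma_u$ are rational functions of $M(z^*)$.
 Conversely, $w(k|u)=A_{uu}z_k^*$ for $u=k\cdots k$.

 (ii) Let $X$ have independent indeterminates on $\E$ and zeros elsewhere.
 We recall why $\det(I-X)$ is irreducible.
 Suppose that it equals $PQ$ with $P(0)=Q(0)=1$.
 Every variable occurs in it, since every edge lies on a cycle.
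 It has total degree one in the variables of each row, so these variables all occur in one factor and not in the other.
 Setting the variables of $Q$ to zero shows that each edge of $P$ lies on a cycle of edges of $P$.
 Thus, if $u\to v$ belongs to $P$, so do all edges leaving $v$.
 By strong connectivity, $P$ or $Q$ is constant.

 Since $(A,z)\mapsto(M(z),z)$ is an automorphism of $\CC^\E\times T$, the hypersurface $\mathcal{H}=\{(A,z)\mid F=0\}$ is irreducible, of dimension $|\E|+m-1$.
 The rational map
 \[
  \pi(A,z)=\Bigl(A,\ \nabla F(z)\big/\textstyle\sum_k(\nabla F(z))_k\Bigr)
 \]
 is defined over $\QQ$ and sends $\mathcal{H}$ to the space of data, which has the same dimension.
 It is dominant by (i).
 The critical points for generic data form its generic fiber, and so they are generic points of $\mathcal{H}$ over $\QQ$.
 This gives the first two assertions.
 By (i), no entry of the adjugate vanishes identically on $\mathcal{H}$, which gives the last.
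\end{proof}

Thus $D(m,d)=[K(w):K]$ for generic positive data.
If $H$ is known and $r$ is the vector of observed frequencies, $w$ is the estimator of \cite{HayashiWatanabe}.
In this sense, $D(m,d)$ plays the role of the maximum likelihood degree \cite{Catanese}.

Let $\tau(u)\in\mathbb{R}^m$ be the vector of relative frequencies of the letters in $u$.
For a set $J$ of $m$ words, let $\tau(J)$ be the matrix with rows $\tau(u)$, $u\in J$. Define
\[
 Z(m,d)=\sum_{J\subset\X^d,\ |J|=m}|\det\tau(J)|.
\]
This is the volume of the zonotope $\sum_{u}[0,\tau(u)]$.

\begin{lemma} \label{lemma:upper}
 $D(m,d)\leq b_mZ(m,d)$, where $b_m=\binom{2m-2}{m-1}$.
\end{lemma}

The proof is in Appendix~\ref{appendix:upper}.

\subsection{Weakly coupled cycles}

A \emph{necklace} is the set of all cyclic rotations of a word.

\begin{definition}[cycle system]
 A \emph{cycle system} is a partition of $\X^d$ into classes that are unions of necklaces, together with a simple directed cycle in $(\X^d,\E)$ with vertex set $C$ for each class $C$.
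 A class with more than one word may also be given the loop at one constant word $k\cdots k\in C$.
 The \emph{necklace system} has the necklaces as classes, the edges $x\omega\to\omega x$ as cycles, and no additional loops.
\end{definition}

Fix a cycle system. Let $A^0$ have algebraically independent entries on its cycles and loops, and zeros elsewhere.
Let $a_C$ be the product of the entries along the cycle of $C$, and put $n_C=\sum_{u\in C}\tau(u)$.
By rotation invariance, $(n_C)_k$ is the number of words in $C$ that end in $k$.
Define
\[
 f_C(z)=a_Cz^{n_C}\qquad\text{or}\qquad f_C(z)=a_Cz^{n_C}+a'_Cz_k,
\]
the latter if $C$ has an additional loop of weight $a'_C$ at $k\cdots k$.
For $A=A^0$, we have $F=\prod_C(1-f_C)$.

\begin{definition}[crossing]
 A point $z^0\in T$ is a \emph{crossing} of the classes $C_1,\ldots,C_m$ if these are exactly the classes with $f_C(z^0)=1$ and the vectors $\nabla f_{C_i}(z^0)$ are linearly independent.
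\end{definition}

We now couple the classes.
If $x\omega\to\omega y$ leads from one class to another, then $y\omega\to\omega x$ leads back.
Regarding each such pair as one undirected edge, we obtain a connected multigraph $\mathcal{Q}$ on the classes.
Number its edges $s=1,\ldots,S$, and give the $s$-th edge the length $L+2^s$, where $L=2^{S+1}$.
Then different sets of edges have different total lengths, and a path with $h$ edges has length in $[hL,(h+1)L)$.
For $e\in\E$, let $\ell(e)$ be the length of the corresponding edge of $\mathcal{Q}$, or $1$ if $e$ stays within a class. Put
\begin{align}
 A(\eps)_e=A^0_e+\eps^{\ell(e)}B_e,\quad e\in\E,
 \label{eq:family}
\end{align}
where the $B_e$ and $r_1,\ldots,r_{m-1}$ are algebraically independent over $\QQ(A^0)$.
The data $(A(\eps),r)$ are generic if $\eps$ is a nonzero rational number or an indeterminate.

\begin{lemma} \label{lemma:tree}
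 For each crossing $z^0$, there are $2^{m-1}$ maps $z(\eps)$, holomorphic near $0$ with $z(0)=z^0$, whose values are distinct critical points for $(A(\eps),r)$ whenever $\eps\neq 0$ is small.
\end{lemma}

When $d$ is large, most crossings of the necklace system produce more critical points.
Let $m\geq 3$ and $\rho=1-1/m$.
We call an $m$-tuple of words \emph{$\eta$-typical} if the following holds whenever $u,v,v'$ are rotations of three different members of the tuple:
\begin{align}
 \bigl|\#\{t\mid u_t\neq v_t\}-\rho d\bigr|\leq\eta d,\qquad
 \#\{t\mid u_t\notin\{v_t,v'_t\}\}\geq(\rho^2-\eta)d.
 \label{eq:typical}
\end{align}

\begin{lemma} \label{lemma:typical}
 For each $m\geq 3$, there is $\eta>0$ with the following property.
 Let $d\geq 1/\eta$, and in the necklace system let $z^0$ be a crossing of the necklaces of an $\eta$-typical tuple.
 Then, for small $\eps>0$, there are $b_m$ distinct critical points for $(A(\eps),r)$ that tend to $z^0$ as $\eps\to 0$.
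\end{lemma}

These two lemmas are proved in Appendices~\ref{appendix:tree} and~\ref{appendix:typical}.
The next one is a standard specialization argument.
A \emph{section} of a group is a quotient of a subgroup.

\begin{lemma} \label{lemma:specialization}
 Let $k_0\subset\CC$ be a field, and let $(A(\eps),r)$ be generic data with entries in the polynomial ring $k_0[\eps]$.
 Let $z^1(\eps),\ldots,z^\nu(\eps)$ be holomorphic near $0$ and critical for small $\eps\neq 0$.
 If $z^1(0),\ldots,z^\nu(0)$ generate a Galois extension of $k_0$, then its group is a section of $\mathfrak{G}(m,d)$.
\end{lemma}

\begin{proof}
 Lemma~\ref{lemma:critical}(ii) is an algebraic statement, so it holds in the field of Puiseux series in $\eps$ over $\CC$.
 Let $\Omega$ be generated there by all critical points over $k_0(\eps)$.
 Its Galois group over $k_0(\eps)$ is a subgroup of $\mathfrak{G}(m,d)$.
 The residue field of the $\eps$-adic valuation on $\Omega$ contains the coordinates of each $z^i(0)$.
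 It is Galois over $k_0$, and its group is a quotient of the decomposition group of the valuation.
\end{proof}

\section{Main results} \label{section:main}

\subsection{Growth of the degree}

\begin{theorem} \label{theorem:degree}
 For all $m\geq 2$ and $d\geq 1$,
 \begin{align}
  2^{m-1}Z(m,d)\leq D(m,d)\leq b_mZ(m,d).
  \label{eq:sandwich}
 \end{align}
 In particular, $D(2,d)=\binom{2d}{d}$.
 For fixed $m$, the ratio $D(m,d)/Z(m,d)$ tends to $b_m$ exponentially fast as $d\to\infty$, and the asymptotic formula (\ref{eq:asymptotic}) holds.
\end{theorem}

\begin{proof}
 The upper bound is Lemma~\ref{lemma:upper}.
 For the lower bound, we count the crossings of the necklace system.
 If $n_{C_1},\ldots,n_{C_m}$ are linearly independent, the equations $a_{C_i}z^{n_{C_i}}=1$ have $|\det(n_{C_1},\ldots,n_{C_m})|$ solutions in $T$.
 At each of them $\nabla f_{C_i}=n_{C_i}$.
 They are algebraic over $\QQ(a_{C_1},\ldots,a_{C_m})$, and so they do not satisfy $f_C=1$ for any other necklace $C$.
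 Hence they are crossings.
 Since $n_C=|C|\tau(u)$ for $u\in C$, their number is the sum of $|\det\tau(J)|$ over the sets $J$ having one word in each $C_i$.
 Sets with two words in one necklace have determinant zero.
 Therefore there are exactly $Z(m,d)$ crossings, and Lemma~\ref{lemma:tree} with a small rational $\eps$ proves (\ref{eq:sandwich}).

 For $m=2$, both bounds equal
 \[
  2Z(2,d)=\sum_{i,j=0}^d\binom{d}{i}\binom{d}{j}\frac{|i-j|}{d}
  =\frac{2}{d}\sum_{k=1}^d k\binom{2d}{d+k}=\binom{2d}{d}.
 \]
 The last sum telescopes because $\frac{k}{d}\binom{2d}{d+k}=\binom{2d-1}{d+k-1}-\binom{2d-1}{d+k}$.

 Next, let $U^1,\ldots,U^m$ be independent uniform words, so that
 \begin{align}
  Z(m,d)=\frac{m^{md}}{m!}\,\mathbb{E}\bigl|\det(\tau(U^1),\ldots,\tau(U^m))\bigr|.
  \label{eq:expectation}
 \end{align}
 The determinant is unchanged if the last coordinate of each $\tau(U^i)$ is replaced by $1$ and then $1/m$ is subtracted from the others.
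 Multiplied by $\sqrt{d}$, the $m-1$ centered coordinates converge in law to a Gaussian vector whose covariance matrix has determinant $m^{-m}$.
 The rescaled determinant has a bounded second moment, so the expectations converge.
 A square matrix with one column of ones and $m-1$ independent standard Gaussian columns has mean absolute determinant $\sqrt{m}\prod_{k=1}^{m-1}\mathbb{E}\chi_k$, where $\mathbb{E}\chi_k=\sqrt{2}\,\Gamma(\frac{k+1}{2})/\Gamma(\frac{k}{2})$.
 Thus
 \begin{align}
  Z(m,d)\sim\frac{\Gamma(m/2)}{\sqrt{\pi}\,m!}\left(\frac{2}{md}\right)^{(m-1)/2}m^{md}.
  \label{eq:volume}
 \end{align}

 Finally, let $m\geq 3$ and take $\eta$ from Lemma~\ref{lemma:typical}.
 For fixed rotations of three of the $U^i$, the two counts in (\ref{eq:typical}) are binomial with success probabilities $\rho$ and $\rho^2$.
 By Hoeffding's inequality, the tuple fails to be $\eta$-typical with probability $O(d^3e^{-2\eta^2d})$.
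 Since $|\det\tau(J)|\leq 1$, Lemma~\ref{lemma:typical} applies to all but $O(m^{md}d^3e^{-2\eta^2d})$ crossings.
 By (\ref{eq:volume}), this is an exponentially small fraction of $Z(m,d)$.
\end{proof}

\begin{remark}
 The monomials of $F$ have exponents $\sum_{u\in U}\tau(u)$, where $U$ is covered by disjoint cycles.
 Each vertex of the zonotope arises from a union of necklaces, so the zonotope is the Newton polytope of $F$ for generic $A$.
 A polynomial with this Newton polytope and generic coefficients has $m!\,Z(m,d)$ critical points by Kouchnirenko's theorem \cite{Kouchnirenko}; see \cite{Mikhalkin} for plane curves.
 The coefficients of $F$ are not generic, and $b_m<m!$ for $m\geq 4$.
\end{remark}

\subsection{Formulas in radicals and matrix scalings}

A large degree alone does not exclude a formula built from many simple steps.
To exclude it, we find a large symmetric group in $\mathfrak{G}(m,d)$.

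We use the following result, which combines Bernstein's theorem \cite{Bernstein} and Theorem~1.5 of \cite{Esterov}.
Let $\mathcal{A}_1,\ldots,\mathcal{A}_m\subset\mathbb{Z}^m$ be finite sets that contain $0$ and together generate $\mathbb{Z}^m$.
Assume that any $k$ of them, $0<k<m$, span a space of dimension greater than $k$.
Then a generic system of Laurent polynomials with these supports has $\nu$ solutions in $T$, all simple, where $\nu$ is the lattice mixed volume of the convex hulls.
Its monodromy group is the symmetric group $\mathfrak{S}_\nu$.

\begin{theorem} \label{theorem:Galois}
 For each $m\geq 2$ there is $c_m>0$ such that, for every $d\geq 2$, the group $\mathfrak{G}(m,d)$ has a section $\mathfrak{S}_\nu$ with $\nu=\nu(m,d)$ satisfying
 \[
  \nu\geq 5,\qquad \nu>b_m,\qquad \nu\geq c_mD(m,d).
 \]
\end{theorem}

\begin{proof}
 The case $m=d=2$ is a direct computation, given in Example~\ref{example:quintic}.
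 In the other cases, we construct a cycle system with $m$ large classes.

 If $d\geq 3$, let $C_i$ consist of the words in which $i$ is the unique most frequent letter, and let each remaining necklace be a class with its rotation cycle.
 If $d=2$ and $m\geq 3$, take the tournament on $\X$ in which $i$ beats $j$ for $i<j$, except that $m$ beats $1$.
 Let $C_i$ consist of $ii$ and the words $ij$, $ji$ such that $i$ beats $j$.
 In both cases, a word of $C_i$ stays in $C_i$ when one of its letters is replaced by $i$.

 The cycle on $C_i$ comes from the usual joining of necklaces \cite{Fredricksen}.
 Regard a word $u$ as an edge from $u_1\cdots u_{d-1}$ to $u_2\cdots u_d$.
 Each necklace is then a closed trail, and the necklaces of $\omega x$ and $\omega i$ share the node $\omega$.
 So the edges in $C_i$ form a connected graph with equal in- and out-degrees.
 An Euler circuit of this graph is a simple cycle in $(\X^d,\E)$ with vertex set $C_i$.
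 Since $|C_i|>1$, we may add the loop at $i\cdots i$.

 Write $n_i=n_{C_i}$, and consider the system
 \begin{align}
  a_{C_i}z^{n_i}+a'_{C_i}z_i=1,\quad 1\leq i\leq m.
  \label{eq:trinomial}
 \end{align}
 Its supports $\{0,e_i,n_i\}$ generate $\mathbb{Z}^m$, where $e_i$ is the $i$-th unit vector.
 For every nonempty proper subset of $\X$, some $n_i$ with $i$ in the subset has a positive coordinate outside it.
 Indeed, all coordinates are positive if $d\geq 3$, and the tournament is strongly connected if $d=2$.
 Hence the result quoted above applies.
 The system has $\nu$ simple solutions, and its Galois group over $\QQ(a_{C_i},a'_{C_i}:1\leq i\leq m)$ is $\mathfrak{S}_\nu$.
 The group is the same over the purely transcendental extension $k_0=\QQ(A^0,B,r)$.
 By algebraic independence, no solution satisfies $f_C=1$ for another class, so the solutions are crossings.
 Lemmas~\ref{lemma:tree} and~\ref{lemma:specialization} show that $\mathfrak{S}_\nu$ is a section of $\mathfrak{G}(m,d)$.

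 By monotonicity of mixed volumes, $\nu\geq|\det(n_1,\ldots,n_m)|$. It remains to bound this determinant.

 Let $d=2$. The matrix with rows $n_i$ has diagonal entries $m-1$ for $i=1$, $m-i+1$ for $1<i<m$, and $2$ for $i=m$.
 Its off-diagonal part is the adjacency matrix of the tournament.
 Every cycle of the tournament passes through $1$, a nonempty subset of $\{2,\ldots,m-1\}$ in increasing order, and $m$.
 Expansion over permutations gives the determinant
 \[
  2(m-1)(m-1)!+\{(m-1)!-(m-2)!\}>m!\geq b_m\geq 6.
 \]

 Let $d\geq 3$. By symmetry among the letters, the determinant is
 \[
  |C_1|\,\alpha^{m-1},\qquad \alpha=\sum_{u\in C_1}\{\tau_1(u)-\tau_2(u)\}.
 \]
 All terms of $\alpha$ are positive.
 The words with at most one letter other than $1$ give $|C_1|\geq 4$ and $\alpha\geq(d-1)(m-1)\geq 2m-2$.
 Hence $\nu\geq 4(2m-2)^{m-1}\geq 4b_m\geq 8$.

 By the central limit theorem, there is $c>0$ such that, for large $d$, at least $cm^d$ words satisfy $\tau_1(u)-\tau_j(u)\geq d^{-1/2}$ for all $j\neq 1$.
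 Then $\nu\geq c^mm^{md}d^{-(m-1)/2}$.
 Comparing with (\ref{eq:asymptotic}), and decreasing the constant to cover the finitely many remaining $d$, we obtain $\nu\geq c_mD(m,d)$.
\end{proof}

\begin{definition}[formula of degree $n$]
 A \emph{formula of degree $n$} for $w$ is a finite tower of fields $K=K_0\subset\cdots\subset K_s$ such that $K_s$ contains the entries of $w$ and each step either adjoins a radical, of any order, or has degree at most $n$.
\end{definition}

Matrix scaling is one such step.
Let a positive $a\times b$ matrix and positive row and column sums with equal totals be given in $K_j$.
The two scaling vectors solve $a+b-2$ bilinear equations on $\PP^{a-1}\times\PP^{b-1}$, which say that the margins are proportional to the given ones.
The positive solution is isolated, because the Fisher information of the corresponding log-linear model is nonsingular.
Its conjugates are then isolated as well.
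By B\'ezout's theorem, the scaled matrix has degree at most $\binom{a+b-2}{a-1}$ over $K_j$.

\begin{corollary} \label{corollary:formula}
 Let $m,d\geq 2$. For all generic positive data, and for a set of rational data dense among the positive data, every formula for $w$ has degree at least $\nu(m,d)\geq c_mD(m,d)$.
 In particular, for these data:
 \begin{itemize}
  \item[(i)] $w$ cannot be obtained by finitely many arithmetic operations, radicals and scalings of positive matrices with at most $m$ rows and columns;
  \item[(ii)] if it can be obtained in this way with at most $a$ rows and columns, then $a\geq\frac{1}{2}md\log_2m-O(\log d)$ for fixed $m$.
 \end{itemize}
\end{corollary}

\begin{proof}
 Take generic data and a formula of degree $n$. Let $\tilde{K}_j$ be the Galois closure of $K_j$ over $K$.
 The group of $\tilde{K}_{j+1}/\tilde{K}_j$ is solvable or embeds in a power of $\mathfrak{S}_n$.
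 By Lemma~\ref{lemma:critical} and Theorem~\ref{theorem:Galois}, the alternating group of degree $\nu$ is a section of the group of $\tilde{K}_s/K$.
 A simple section of a group extension is a section of the kernel or of the quotient.
 Since $\nu\geq 5$, the alternating group is therefore a section of $\mathfrak{S}_n$. Thus $\nu!/2\leq n!$, and $n\geq\nu$.

 For rational data, choose a $\QQ$-linear form $\theta(z)$ that generates $K(z^*)$ over $K$ for generic data.
 Let $P(\theta;A,r)$ be its minimal polynomial, with denominators cleared.
 The identity $P(\theta(z);\pi(A,z))=0$ holds wherever the formula for $\pi$ is defined on $\mathcal{H}$.
 So $\theta(z^*)$ is a root of $P$ for all positive data.
 By Hilbert's irreducibility theorem \cite[Chapter~3]{Serre}, $P$ keeps its degree, irreducibility and Galois group on a set of rational data that is dense in the real topology.
 The preceding argument applies to these data.

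 Finally, (i) follows from $\nu>b_m$, and (ii) from $4^a\geq\binom{2a-2}{a-1}\geq c_mD(m,d)$.
\end{proof}

For generic data, the single step $K\subset K(w)$ is a formula of degree $D(m,d)$.
The bound on the degree of formulas is therefore optimal up to the factor $c_m$.

\begin{remark}
 A matrix with support $\E$ becomes block diagonal, with $m\times m$ blocks indexed by $\omega\in\X^{d-1}$, after its rows are permuted.
 Hence (i) also excludes scalings of the $m^d\times m^d$ matrix $A$ and of any positive weighting of $\E$.
 If the stationary distribution on $\X^d$ were prescribed, one such scaling would give the kernel.
 The obstruction comes from prescribing only the one-dimensional marginal.
\end{remark}

\section{Examples} \label{section:examples}

\begin{example}[Binary chains of order 2] \label{example:quintic}
 Let $m=d=2$, so that $D=6$. We show that $\mathfrak{S}_5$ is a section of $\mathfrak{G}(2,2)$.
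 Index the edges by words of length three, and let
 \[
  A^0_{111}=0,\quad A^0_{211}=-1,\quad A^0_{121}=\mu,\quad A^0_{122}=2\mu,
 \]
 with the other four weights equal to $1$.
 Put $A(\eps)=A^0+\eps B$, where $\mu$, $r_1$ and the $B_e$ are algebraically independent.
 For $\eps=0$ and $z=(x,y)$,
 \[
  F=1-y-\mu xy(1-x)(1+y).
 \]
 Let $s=r_1/r_2$, $P=1+2y-y^2$ and $Q=1-y^2$.
 On $F=0$, and away from the zeros of the denominators,
 \[
  \nabla F=-(1-y)\left(\frac{1-2x}{1-x},\ \frac{P}{Q}\right).
 \]
 There the critical point equations become
 \[
  x=\frac{Q-sP}{2Q-sP},\qquad
  \frac{1}{\mu}=\varphi(y):=\frac{y(1+y)^2(Q-sP)}{(2Q-sP)^2}.
 \]
 The rational function $\varphi$ has degree five, with one double zero and three simple zeros.
 Its monodromy group is transitive of prime degree and contains a transposition, so it is $\mathfrak{S}_5$.
 This is then also the Galois group of $\varphi(y)=1/\mu$ over $\QQ(\mu,r,B)$.
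 The five roots are simple and transcendental over $\QQ(s)$.
 They therefore give five simple solutions in $T$ of $F=0$ and $r_2(\nabla F)_1=r_1(\nabla F)_2$, with $\nabla F\neq 0$.
 The implicit function theorem continues them in $\eps$, and Lemma~\ref{lemma:specialization} applies.
\end{example}

\begin{example}[Many states]
 In (\ref{eq:expectation}), condition on the first letters of the words.
 They are all different with probability $m!/m^m$, and then the conditional mean of the determinant is $\pm d^{1-m}$ by multilinearity.
 Thus $d^{1-m}m^{m(d-1)}\leq Z(m,d)\leq m^{md}/m!$, and Theorem~\ref{theorem:degree} gives
 \[
  (2/d)^{m-1}m^{m(d-1)}\leq D(m,d)\leq(4e)^mm^{m(d-1)}.
 \]
 In particular, $D(m,2)\geq m^m$, whereas $D(m,1)<4^m$.
 For six states, the size used in the illustrations of \cite{Sei}, the generic degree is at most $252$ at order one and at least $46656$ at order two.
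\end{example}

\section{Discussion} \label{section:discussion}

\subsection{Exact values}

For $m\geq 3$ and $d\geq 2$, we have determined $D(m,d)$ within a factor $2^{m-1}$, and asymptotically in $d$, but not exactly.
For instance, $Z(3,2)=18$ gives $72\leq D(3,2)\leq 108$.
We also do not know whether $\mathfrak{G}(m,d)$ is the full symmetric group for $d\geq 2$.
If it is, then $c_m=1$ is admissible in Theorem~\ref{theorem:Galois}.

\subsection{Special dependence and approximation}

The lower bounds concern generic data and a dense set of rational data.
Special families can have a smaller degree.
It would be useful to find it for the autoregressive dependence $H=\sum_k\alpha_kx_{d+1-k}x_{d+1}$.
The bounds also concern exact expressions only, and they do not limit the speed of numerical methods such as that of \cite{Sei}.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lemma:upper}} \label{appendix:upper}

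Fix generic data and put $N=m^d$.
We work in $(\PP^1)^N\times\PP^{N-1}$, with coordinates indexed by words.
Two facts on subvarieties of complementary dimensions in a product of projective spaces are used.
The number of isolated points of their intersection is at most their intersection number \cite[Section~12.2]{Fulton}.
A general translate of one meets the other transversally and avoids any given subvariety of the other having smaller dimension \cite{Kleiman}.

For $y\in(\CC^*)^N$, write $Y=\diag(y)$.
Let $\Lambda^\circ$ be the set of $(y,[p])$ such that $\det(I-AY)=0$, the matrix $\adj(I-AY)$ has no zero entry, and $p$ is its diagonal.
It is open and dense in its closure $\Lambda$, which has pure dimension $N-1$.

Define the homomorphism $\phi:T\to(\CC^*)^N$ by $\phi(\zeta)_u=\prod_{t=1}^d\zeta_{u_t}$.
Its kernel has finite order $k$.
Let $\Sigma$ be the closure of $\phi(T)$ in $(\PP^1)^N$.
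For $z=(\zeta_1^d,\ldots,\zeta_m^d)$ and $g_u=\prod_t\zeta_{u_t}^{t-1}$, we have
\[
 M(z)_{uv}=g_u^{-1}A_{uv}\phi(\zeta)_vg_v.
\]
So $F(z)=\det(I-AY)$ at $y=\phi(\zeta)$.
At a zero of $F$, Jacobi's formula gives $\nabla F(z)=-\sum_up_u\tau(u)$.
Let
\[
 \Pi=\Bigl\{[p]\Bigm|\sum_up_u\tau(u)\in\CC r\Bigr\},
\]
a linear subspace of codimension $m-1$.
By Lemma~\ref{lemma:critical}, the critical points give at least $d^mD(m,d)/k$ points of $\Lambda^\circ\cap(\Sigma\times\Pi)$.
Since $\phi(T)$ is closed in $(\CC^*)^N$, all nearby points of $\Lambda\cap(\Sigma\times\Pi)$ also come from critical points.
So these points are isolated, and
\[
 d^mD(m,d)/k\leq[\Lambda]\cdot[\Sigma\times\Pi].
\]

For $|J|=m$, let $\Sigma_J\subset(\PP^1)^N$ be obtained by fixing the coordinates outside $J$.
The coefficient of $[\Sigma_J]$ in $[\Sigma]$ is the degree of the projection $\Sigma\to(\PP^1)^J$, which is $d^m|\det\tau(J)|/k$.
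It is therefore enough to prove $[\Lambda]\cdot[\Sigma_J\times\Pi]\leq b_m$.
This intersection number is the cardinality of the finite set $\Xi=\Lambda^\circ\cap(\Sigma_J\times\Pi')$, where the fixed coordinates of $\Sigma_J$ and the subspace $\Pi'$ of codimension $m-1$ are general.

At a point of $\Xi$, there are vectors $\xi=YA\xi$ and $\beta=\beta AY$, unique up to scalars.
The vectors $\beta$, $\xi$ and $A\xi$ have no zero entry, and $[p]=[\beta_u(A\xi)_u]_u$.
The linear equations
\[
 \xi_u=y_u(A\xi)_u,\qquad \beta_u=y_u(\beta A)_u,\qquad u\notin J,
\]
are independent for general $y_u$, since they are so for $y_u=0$.
They confine $([\beta],[\xi])$ to a fixed $\PP^{m-1}\times\PP^{m-1}$.
On this product, consider the bilinear equations
\begin{align}
 \beta_u(A\xi)_u=(\beta A)_u\xi_u\quad(u\in J),\qquad [\beta_u(A\xi)_u]_u\in\Pi'.
 \label{eq:bilinear}
\end{align}
The first equation holds automatically for $u\notin J$, and its sum over all $u$ is an identity.
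So one equation is redundant, and $2m-2$ remain.

Each point of $\Xi$ gives a solution of (\ref{eq:bilinear}), from which it is recovered by $y_u=\xi_u/(A\xi)_u$.
The same formula sends any nearby solution to a nearby point of $\Xi$, hence to the same point.
By uniqueness of the null vectors, the solution is isolated.
B\'ezout's bound for $2m-2$ bilinear equations on $\PP^{m-1}\times\PP^{m-1}$ now gives $|\Xi|\leq b_m$. \qed

\section{Proof of Lemma~\ref{lemma:tree}} \label{appendix:tree}

Let $z^0$ be a crossing of $C_1,\ldots,C_m$. As an isolated solution of $f_{C_1}=\cdots=f_{C_m}=1$, it is algebraic over $\QQ(A^0)$.

\paragraph{Elimination of states.}
Choose a root in each $C_i$, taking the word with the additional loop if there is one.
Let $R$ be the set of roots and $O$ its complement.
Form $M$ from $A(\eps)$.
At $(z,\eps)=(z^0,0)$, the graph on $O$ consists of $m$ paths, possibly empty, and the other classes.
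Hence $\det(I-M_{OO})$ equals the product of $1-f_C(z^0)$ over the other classes, which is nonzero.
The $m\times m$ matrix
\[
 G(z,\eps)=M_{RR}+M_{RO}(I-M_{OO})^{-1}M_{OR}
\]
is thus holomorphic near $(z^0,0)$, and
\[
 F=\det(I-M_{OO})\det(I-G),\qquad G(z,0)=\diag(f_{C_i}(z)).
\]

For $i\neq j$, let $P_{ij}$ be the unique shortest path from $C_i$ to $C_j$ in $\mathcal{Q}$, viewed as a sequence of directed edges of $\E$.
Let $\ell_{ij}=\ell_{ji}$ be its length.
Expand $G_{ij}$ as a power series in the entries of $M$ that join different classes.
The terms correspond to walks in $\mathcal{Q}$ from $C_i$ to $C_j$, and so
\[
 G_{ij}=\eps^{\ell_{ij}}g_{ij}(z,\eps)
\]
with $g_{ij}$ holomorphic. Only $P_{ij}$ contributes to $g_{ij}(z,0)$.

Call $(i,j)$ \emph{direct} if $P_{ij}$ avoids $C_k$ for all $k\neq i,j$.
In this case,
\begin{align}
 g_{ij}(z^0,0)=c_{ij}\prod_{e\in P_{ij}}B_e,\qquad 0\neq c_{ij}\in\QQ(A^0,z^0).
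 \label{eq:leading}
\end{align}
Indeed, the arc from the root of $C_i$ to the word where the path leaves $C_i$ contributes a monomial in $A^0$ and $z^0$.
So does the arc from the word where it enters $C_j$ to the root.
Each intermediate class $C$ is a single cycle or a cycle with one loop, and contributes an entry of the inverse of its block of $I-M$.
For a single cycle, this entry is a monomial divided by $1-f_C(z^0)$.
With a loop, it may have the further factor $1-a'_Cz_k^0$.
This factor is nonzero, since $z^0$ is algebraic over the field generated by the weights on $C_1,\ldots,C_m$.

\paragraph{Reduction to balancing.}
Write $r=\sum_iq_i^0\nabla f_{C_i}(z^0)$.
The numbers $r_1,\ldots,r_m$ are linearly independent over the algebraic closure of $\QQ(A^0)$, so every $q_i^0$ is nonzero.
Introduce independent variables $t=(t_{ij})_{i\neq j}$ and the equations
\begin{align}
 G_{ii}+\sum_{j\neq i}t_{ij}g_{ij}=1\quad(1\leq i\leq m),\qquad
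 \sum_iq_i\Bigl(\nabla G_{ii}+\sum_{j\neq i}t_{ij}\nabla g_{ij}\Bigr)=r.
 \label{eq:implicit}
\end{align}
At $(\eps,t)=0$, they have the solution $(z^0,q^0)$.
Their Jacobian in $(z,q)$ there is block triangular with invertible diagonal blocks.
We obtain holomorphic solutions $z(\eps,t)$ and $q(\eps,t)$ near $0$. Put
\[
 h_{ij}(\eps,t)=q_i(\eps,t)\,g_{ij}(z(\eps,t),\eps).
\]
For direct pairs, $h_{ij}(0,0)\neq 0$.

An array $p=(p_{ij})_{i\neq j}$ is \emph{balanced} if $\sum_jp_{ij}=\sum_jp_{ji}$ for all $i$.
Its Laplacian $\mathcal{L}(p)$ has off-diagonal entries $-p_{ij}$ and zero row sums.
For $\gamma\in(\CC^*)^m$ with $\gamma_1=1$, set
\begin{align}
 t_{ij}=\eps^{\ell_{ij}}\gamma_j/\gamma_i,\qquad p_{ij}=h_{ij}(\eps,t)\,t_{ij}.
 \label{eq:flow}
\end{align}
We claim the following.
\begin{itemize}
 \item[$(*)$] If $(\eps,t)$ is small, $p$ is balanced and $\mathcal{L}(p)$ has rank $m-1$, then $z(\eps,t)$ is critical for $(A(\eps),r)$.
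 For a fixed $\eps$, different such $\gamma$ give different critical points.
\end{itemize}
To see this, put $\beta_i=q_i/\gamma_i$.
The first equations in (\ref{eq:implicit}) give
\[
 \diag(\beta)(I-G)\diag(\gamma)=\mathcal{L}(p).
\]
The right side has zero row and column sums.
So $I-G$ has rank $m-1$, with null vectors $\gamma$ and $\beta$. In particular, $z$ determines $\gamma$.
By Jacobi's formula, $\nabla F$ is a nonzero multiple of $\beta(\nabla G)\gamma$, which equals $r$ by the last equation in (\ref{eq:implicit}).
This proves $(*)$.

\paragraph{Solutions from a spanning tree.}
The numbers $\ell_{ij}$, $i<j$, are distinct.
Let $\mathcal{T}$ be the unique minimum spanning tree of the complete graph on $\{1,\ldots,m\}$ with these weights.
Removing an edge $\{i,j\}$ from $\mathcal{T}$ defines a cut, and $\{i,j\}$ is strictly the lightest edge across it.
The pair is direct: if $P_{ij}$ met another $C_k$, one of the lighter edges $\{i,k\}$ and $\{k,j\}$ would cross the cut.

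The array $p$ is balanced if and only if its net flow across each of these $m-1$ cuts is zero.
Divide the equation for the cut of $\{i,j\}$ by $\eps^{\ell_{ij}}$.
The resulting system is holomorphic in $(\eps,\gamma)$, and at $\eps=0$ it reads
\[
 h_{ij}(0,0)\,\gamma_j/\gamma_i=h_{ji}(0,0)\,\gamma_i/\gamma_j,\qquad\{i,j\}\in\mathcal{T}.
\]
The ratios along the edges of $\mathcal{T}$ are coordinates for $\gamma$, so there are $2^{m-1}$ simple solutions.
They extend holomorphically to small $\eps$, and along each of them $t\to 0$ as $\eps\to 0$.

By the matrix-tree theorem, a principal cofactor of $\mathcal{L}(p)$ is the sum of $\prod p_{ij}$ over spanning trees directed toward a fixed vertex.
The term of $\mathcal{T}$ has order exactly $\sum_{\{i,j\}\in\mathcal{T}}\ell_{ij}$ in $\eps$, and all other terms have higher order.
So $\mathcal{L}(p)$ has rank $m-1$ for small $\eps\neq 0$, and $(*)$ applies. \qed

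\section{Proof of Lemma~\ref{lemma:typical}} \label{appendix:typical}

We keep the notation of Appendix~\ref{appendix:tree}.

\paragraph{The unperturbed balancing problem.}
For $W=(W_{ij})_{i\neq j}$, consider the $\gamma\in(\CC^*)^m$ with $\gamma_1=1$ such that $(W_{ij}\gamma_j/\gamma_i)$ is balanced.
These are the stationary points of the Laurent polynomial $\sum_{i\neq j}W_{ij}\gamma_j/\gamma_i$.
Kouchnirenko's theorem \cite{Kouchnirenko} states that, for generic coefficients and a Newton polytope with $0$ in its interior, the number of stationary points in the torus, counted with multiplicity, is the normalized volume of the polytope.
Here the polytope is the convex hull of the vectors $e_j-e_i$, whose normalized volume is $b_m$ \cite{Ardila}.

The solutions $(W,\gamma)$ form a smooth irreducible variety, isomorphic to the product of a torus and the linear space of balanced arrays.
The Laplacian has rank $m-1$ on a dense open subset, as the array of ones shows.
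So the projection to $W$ is finite and \'etale of degree $b_m$ over a dense open set, above which the rank is always $m-1$.
Take this set of the form $\{\Delta\neq 0\}$, where $0\neq\Delta\in\QQ[W]$ depends only on $m$.
The ratios $\gamma_j/\gamma_i$ are integral over $\QQ[W,1/\Delta]$. Hence
\begin{align}
 |\gamma_j/\gamma_i|\leq\bigl(2+\|W\|+|\Delta(W)|^{-1}\bigr)^{c}.
 \label{eq:integral}
\end{align}
Here and below, $c$ denotes positive constants that depend only on $m$ and may change from line to line.

\paragraph{Independence of the leading coefficients.}
Assume $\eta<1/27$ and $d\geq 1/\eta$.
Two necklaces are adjacent in $\mathcal{Q}$ exactly when they have representatives that differ in one position.
So the least number $\dist(C,C')$ of edges between two necklaces is the least Hamming distance between their representatives.
By the choice of lengths, $P_{ij}$ has $\dist(C_i,C_j)$ edges.
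With $\lambda=L\rho d$, condition (\ref{eq:typical}) and $\rho\geq 2/3$ give
\begin{align}
 |\ell_{ij}-\lambda|\leq L(\eta d+1)\leq 3\eta\lambda.
 \label{eq:equal-lengths}
\end{align}

The path $P_{ij}$ lifts to a Hamming geodesic from some $v\in C_i$ to some $v'\in C_j$.
Every word on it agrees at each position with $v$ or $v'$.
By (\ref{eq:typical}), every necklace $C$ on $P_{ij}$ therefore satisfies
\[
 \dist(C,C_k)\geq(\rho^2-\eta)d\geq(2\rho/3-\eta)d,\qquad k\neq i,j.
\]
In particular, all pairs are direct.
Let $C$ be a middle necklace of $P_{ij}$.
Its distance from each of $C_1,\ldots,C_m$ is at least $(\rho/2-\eta)d$.
If $\{k,l\}\neq\{i,j\}$, a path from $C_k$ to $C_l$ through $C$ has at least
\[
 (7\rho/6-2\eta)d>(\rho+\eta)d
\]
edges, so it is not $P_{kl}$.
The path $P_{ji}$ uses only edges opposite to those of $P_{ij}$.
Thus the edge by which $P_{ij}$ leaves $C$ lies on none of the other directed paths.

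By (\ref{eq:leading}), each $h_{ij}(0,0)$ is a monomial in $B$ with a nonzero coefficient algebraic over $\QQ(A^0,r)$.
We have just shown that each monomial contains a variable absent from the others.
Hence the $m(m-1)$ numbers $h_{ij}(0,0)$ are algebraically independent over $\QQ$.

\paragraph{A fixed point argument.}
The following estimates hold for $\eps>0$ below a threshold that may depend on $d$, $\eta$ and the data.
Put
\[
 W_{ij}(\eps)=\eps^{\ell_{ij}-\lambda}h_{ij}(\eps,0).
\]
By algebraic independence, the terms of lowest order in $\Delta(W(\eps))$ do not cancel.
Together with (\ref{eq:equal-lengths}), this gives
\begin{align}
 \|W\|\leq\eps^{-c\eta\lambda},\qquad|\Delta(W)|\geq\eps^{c\eta\lambda}
 \label{eq:tame}
\end{align}
at $W=W(\eps)$.
Let $\mathcal{B}$ be the closed ball of radius $\eps^{\lambda/2}$ about $W(\eps)$.
The variation of $\Delta$ on $\mathcal{B}$ is at most $\eps^{(1/2-c\eta)\lambda}$.
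If $\eta$ is small in terms of $m$, then (\ref{eq:tame}) holds throughout $\mathcal{B}$ with a larger $c$.

The covering of degree $b_m$ is trivial over $\mathcal{B}$.
Let $\sigma_1,\ldots,\sigma_{b_m}$ be its continuous sections, which are distinct at every point.
For $W\in\mathcal{B}$ and $\gamma=\sigma_s(W)$, define $t$ by (\ref{eq:flow}).
Then (\ref{eq:integral})--(\ref{eq:tame}) give $\|t\|\leq\eps^{(1-c\eta)\lambda}$, which tends to zero if $\eta$ is small.
Define
\[
 \Psi(\gamma)_{ij}=\eps^{\ell_{ij}-\lambda}h_{ij}(\eps,t).
\]
Since $h_{ij}$ is Lipschitz near $0$, we have $\|\Psi(\gamma)-W(\eps)\|\leq\eps^{(1-c\eta)\lambda}$.
Fix $\eta$, depending only on $m$, so that the earlier requirements hold and $c\eta<1/2$.
Then $\Psi\circ\sigma_s$ maps $\mathcal{B}$ continuously into itself.
By Brouwer's theorem it has a fixed point $W^s$.

For $\gamma^s=\sigma_s(W^s)$, the array in (\ref{eq:flow}) is $p_{ij}=\eps^\lambda W^s_{ij}\gamma^s_j/\gamma^s_i$.
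It is balanced, and its Laplacian has rank $m-1$.
If $\gamma^s=\gamma^{s'}$, then $W^s=\Psi(\gamma^s)=W^{s'}$, and so $s=s'$.
By $(*)$, we obtain $b_m$ distinct critical points.
They tend to $z^0$ because $(\eps,t)\to 0$. \qed

\end{document}
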